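# On the Number of Observed Entries Needed by Zero-Filled Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Aeron and Aggarwal gave deterministic conditions under which two zero-filled versions of sparse subspace clustering (SSC) make no false connections. We determine how few observed entries any such guarantee can ask for. Take $L$ subspaces of dimension $d$ and coherence $\mu$, whose complete data satisfy the usual SSC condition with margin $\varepsilon$. In the worst case, both algorithms need exactly $(2+o(1))\,\mu d\,\varepsilon^{-2}\ln(L\varepsilon^2)$ entries per point under the best label-blind sampling design. Here $\mu>1$ is fixed, $\varepsilon\to0$, $2\le d\le\varepsilon^{-2}$, $L\varepsilon^2$ outgrows every power of $\ln L$, and the number of distinct points is polynomial in $L$. The lower bound holds for mutually orthogonal subspaces and extends to the Lasso variants. Observing all points on one random set of coordinates attains it. On the same example, the published condition for common coordinates needs asymptotically at least twice as many entries, and the ratio can be unbounded.

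## I. Introduction

This paper studies how many entries of each data point must be observed for SSC [2] to keep its full-data guarantee. Wang, Aeron and Aggarwal [1] analyze two algorithms, SSC-EWZF and SSC-EWZF-OO, which replace missing entries by zeros. Their most explicit result, Theorem 3 of [1], treats points that are all observed on the same coordinates, and is stated through the pseudo-inverses of the restricted bases. They suggest that incoherent subspaces should then behave almost as under full observation. They also find experimentally that common coordinates need fewer observations than independent ones.

We measure a data set by the margin $\varepsilon$ with which its complete version satisfies the full-data condition of [3], [4]. In the range stated in the abstract, the worst-case requirement per point is
$$(2+o(1))\,\frac{\mu d\,\ln(L\varepsilon^2)}{\varepsilon^2}.$$
Below this number there are orthogonal subspaces on which every choice of common coordinates leaves a constant fraction of the points with no coefficient on their own subspace. After some points are repeated, every label-blind design fails on this example, for both algorithms and for their Lasso variants. Above this number, random common coordinates succeed on every data set in the class. On our example, the pseudo-inverse condition cannot hold until $\ln(L\varepsilon^2)$ is replaced by $\ln(L^2\varepsilon^2)$.

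The closest earlier result is by Y. Wang, Y.-X. Wang and Singh [5]. They analyze Lasso SSC through subspace embeddings, which uniform row sampling provides at accuracy $\varepsilon$ from $O(\mu\varepsilon^{-2}(d\ln(dL)+\ln N))$ rows for $N$ points. Heckel, Tschannen and Bölcskei [4] treat random projections, and their optimality statement concerns the need for order $d$ dimensions. For general patterns, the Lasso variants of [6] are shown in [7], [8] to tolerate a missing fraction of order $1/d$ in a random model. We know of no earlier lower bound for these algorithms that grows with both $L$ and $1/\varepsilon$. Our upper bound improves the logarithm given by the embedding approach and has the optimal constant.

Several techniques are borrowed. Bases with disjoint supports are standard hard cases for sampling [9], and the net argument for random sign polytopes is as in [10]. The upper bound uses Maurey's sampling method [11], as applied to margins in [12] and to localized convex hulls in [13], together with a PAC-Bayesian change of measure [14]. The quantity $\varepsilon^{-2}\ln(L\varepsilon^2)$ also appears in the compression of inner products [15].

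Section II fixes the model and Section III recalls the algorithms. Section IV states the results, Section V evaluates them in an example, and Section VI lists what remains open. The appendices contain the proofs.

## II. Problem Set-up

There are $L\ge2$ subspaces of $\mathbb R^n$, each of dimension $d\ge2$, with orthonormal bases $U_1,\dots,U_L$. A point of subspace $\ell$ is $X_i=U_\ell a_i$ with $\|a_i\|_2=1$. The matrix $A_{-i}$ collects the coefficient vectors of the other points of that subspace. Points may be repeated, and $N$ is the number of distinct points, summed over the subspaces.

Point $i$ is observed on $\Omega_i\subseteq[n]$. We write $I_\Omega$ for the coordinate projection onto $\Omega$, and $\|\cdot\|$ for the spectral norm.

**Definition 1 (Inradius).** The number $r_i$ is the radius of the largest Euclidean ball of $\mathbb R^d$ inside the convex hull of the columns of $\pm A_{-i}$.

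**Definition 2 (Coherence).** The data have coherence at most $\mu$ if every row of every $U_\ell$ has squared norm at most $\mu d/n$.

**Definition 3 (Margin).** The data have margin $\varepsilon>0$ if every point $X_i=U_\ell a_i$ has a dual vector
$$\lambda_i\in\arg\max\{\langle\lambda,a_i\rangle:\ \|A_{-i}^\top\lambda\|_\infty\le1\}\tag{1}$$
whose direction $\hat\lambda_i=\lambda_i/\|\lambda_i\|_2$ satisfies
$$|\hat\lambda_i^\top U_\ell^\top U_ka_j|\le r_i-\varepsilon\tag{2}$$
for all points $U_ka_j$ with $k\ne\ell$.

This is the condition of [1, Corollary 1] with slack $\varepsilon$. It implies $\varepsilon\le r_i\le1$ and $N\ge dL$. For orthogonal subspaces it only says that $r_i\ge\varepsilon$.

When all points share one pattern $\Omega$, put $V_\ell=I_\Omega U_\ell$. The *pseudo-inverse condition* of [1, Theorem 3] asks, for the same pairs of points, that
$$|\hat\lambda_i^\top V_\ell^\dagger V_ka_j|<r_i.\tag{3}$$
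We include in this condition that every $V_\ell$ has full column rank, which the proof in [1] uses.

**Definition 4 (Label-blind design).** A label-blind design with budget $m$ is a random list of patterns $(\Omega_i)$, with every $|\Omega_i|\le m$, whose law is invariant under permutations of the points.

The law may depend on the subspaces and on the data set as a whole. Examples are any common pattern, independent patterns from any one distribution, and any list of patterns dealt to the points at random.

Throughout,
$$\Lambda=\ln(L\varepsilon^2).$$

## III. Algorithms

For each point $i$, consider the program
$$\min_c\ \|c\|_1+\Psi\Big(I_{\Omega_i}X_i-\sum_{j\ne i}c_jI_{\Omega_j}X_j\Big).\tag{4}$$
The loss $\Psi:\mathbb R^n\to[0,\infty]$ satisfies $\Psi(0)=0$, and $\Psi(y)\le\Psi(y')$ whenever $|y|\le|y'|$ entrywise. It may depend on $i$ and on the data.

**SSC-EWZF** takes $\Psi(y)=0$ if $y=0$, and $\infty$ otherwise.

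**SSC-EWZF-OO** takes $\Psi(y)=0$ if $I_{\Omega_i}y=0$, and $\infty$ otherwise.

The Lasso variants take a multiple of $\|y\|_2^2$ or of $\|I_{\Omega_i}y\|_2^2$. In each case the coefficients are then passed to spectral clustering.

An algorithm *succeeds* if, for every point, every minimizer is nonzero and uses only points of the same subspace. The absence of false connections is also the criterion in the proofs of [1]. We make no claim about the spectral step.

## IV. Analysis of the Algorithms

### A. A Lower Bound for Every Design

The first theorem gives the obstruction.

**Theorem 1.** For every $\eta\in(0,1)$ there is $C$ with the following property. Suppose that $\mu\ge1+\eta$ and
$$\varepsilon\le\min\{d^{-1/2},1/C\},\qquad \Lambda\ge C(1+\ln\mu+\ln\ln L).\tag{5}$$
Then, for some $n$ polynomial in $L$, there is a data set $\mathcal D$ on $L$ mutually orthogonal subspaces, with coherence at most $\mu$, margin $\varepsilon$ and at most $9d$ points per subspace. With $m=(2-\eta)\mu d\Lambda/\varepsilon^2$, the following hold for every program of the form (4).

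(a) For every common pattern with $|\Omega|\le m$, at least a fraction $\eta/100$ of the points have no minimizer that uses any point of their own subspace.

(b) Some points of $\mathcal D$ can be repeated, keeping the coherence and the margin, so that every label-blind design with budget $m$ fails. More precisely, with probability at least $1-\eta$, some point has no nonzero minimizer supported on its own subspace.

*Proof.* See Appendix B. ∎

The number of repetitions in (b) is very large. Part (a) does not need them.

### B. A Matching Upper Bound

The two algorithms coincide on a common pattern. The next theorem needs neither orthogonality nor a bound on $d$ in terms of $\varepsilon^{-2}$.

**Theorem 2.** For every $\eta\in(0,1)$ there is $C$ with the following property. Let the data have coherence at most $\mu$ and margin $\varepsilon$, and suppose that
$$\Lambda\ge C(1+\ln\ln N+\varepsilon\ln N).\tag{6}$$
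Put $m=(2+\eta)\mu d\Lambda/\varepsilon^2$. Observe all points on a set $\Omega$ that contains each coordinate independently with probability $\min\{1,m/n\}$. Then SSC-EWZF and SSC-EWZF-OO succeed with probability at least $1-1/N$.

*Proof.* See Appendix C. ∎

**Corollary 1.** Fix $\mu>1$, $A\ge2$, and either algorithm. Consider all data sets, in any ambient dimension, with coherence at most $\mu$, margin $\varepsilon$ and $N\le L^A$. Let $m^*$ be the least budget such that each of them has a label-blind design that succeeds with probability at least $1/2$. If $\varepsilon\to0$, $L\to\infty$, $2\le d\le\varepsilon^{-2}$ and $\Lambda/\ln\ln L\to\infty$, then
$$m^*=(2+o(1))\,\frac{\mu d\,\ln(L\varepsilon^2)}{\varepsilon^2}.$$

*Proof.* The data of Theorem 1(b) have $N\le9dL\le L^2$, which gives the lower bound. For the upper bound,
$$\varepsilon\ln N\le A\varepsilon\big(\Lambda+2\ln(1/\varepsilon)\big)=o(\Lambda),$$
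so (6) holds. By Chebyshev's inequality, the set in Theorem 2 has size at most $(1+o(1))m$ with probability tending to one. ∎

In this range, common coordinates are therefore an asymptotically optimal design in the worst case. Under their best designs, neither algorithm has an advantage.

### C. The Pseudo-Inverse Condition

We now compare (3) with the true requirement.

**Theorem 3.** Under the hypotheses of Theorem 1, with $C$ large enough, $\mathcal D$ can be chosen so that the following also hold.

(a) The pseudo-inverse condition fails for every $\Omega$ with $|\Omega|\le(2-\eta)\mu d\ln(L^2\varepsilon^2)/\varepsilon^2$.

(b) It holds for some $\Omega$ with $|\Omega|\le(2+\eta)\mu d\ln(dL^2)/\varepsilon^2$.

*Proof.* See Appendix D. ∎

In the range of Corollary 1, the condition thus overstates $m^*$ by a factor that is asymptotically at least
$$\frac{\ln(L^2\varepsilon^2)}{\ln(L\varepsilon^2)}=2+\frac{2\ln(1/\varepsilon)}{\Lambda}.$$
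If $\ln(1/\varepsilon)=o(\ln L)$, the factor on $\mathcal D$ tends to exactly $2$. If $\Lambda=o(\ln L)$, it tends to infinity.

## V. An Example

Fix $\mu>1$ and $\beta>1$. Let $d\to\infty$, $L=\lceil d^\beta\rceil$ and $\varepsilon=d^{-1/2}$, which is the inradius of an orthonormal basis. For $\mathcal D$ we obtain the following counts.

| Requirement | Measurements per point |
|---|---|
| SSC succeeds on the best common coordinates | $(2\beta-2+o(1))\,\mu d^2\ln d$ |
| Condition (3) holds on the best common coordinates | at least $(4\beta-2-o(1))\,\mu d^2\ln d$ |
| SSC succeeds after a Gaussian projection | $O(d\ln d)$ |

For the last row, let $\Phi$ be an $m\times n$ standard Gaussian matrix. By orthogonality, the matrices $V_\ell=\Phi U_\ell$ are independent and Gaussian. Once $m$ is a large multiple of $d+\ln L$, all their singular values exceed $\sqrt m/2$ with high probability. Given such a $V_\ell$, the quantity inside the absolute value in (3) is centered normal with variance at most $4/m$. A union bound gives (3) with $m=O(d+\varepsilon^{-2}\ln N)$, and [4, Theorem 7], which is (3) for arbitrary bases, gives success.

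Observing coordinates therefore costs a factor of at least order $d$ more than projecting. This happens even though the subspaces are orthogonal and $\mu$ may be close to $1$.

## VI. Conclusions

In the range of Corollary 1, the observation count required by the pseudo-inverse condition can be lowered to $(2+o(1))\mu d\varepsilon^{-2}\ln(L\varepsilon^2)$. No sharper analysis, label-blind design or loss of the form (4) can lower the worst-case count further.

The sharp answer remains open when $L\varepsilon^2$ is only polylogarithmic in $L$, when $\varepsilon>d^{-1/2}$, and when there are superpolynomially many distinct points. Our lower bound concerns the programs (4), and does not cover methods that first normalize or complete the data.

## Appendix A: Prior Results

In the proofs, $\eta$ is fixed and $o(1)$ tends to zero as $C\to\infty$, uniformly in the other parameters.

**Lemma 1 (Duality; see [3]).** If $r_i>0$, every feasible vector of (1) has norm at most $1/r_i$. Moreover, $\langle\lambda_i,a_i\rangle=\min\{\|c\|_1:A_{-i}c=a_i\}$.

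**Lemma 2 (Matrix Bernstein [16]).** Let $Y_x$ be independent centered $d\times d$ matrices. Suppose that $\|Y_x\|$, $\|\sum\mathbb EY_xY_x^\top\|$ and $\|\sum\mathbb EY_x^\top Y_x\|$ are all at most $\kappa$. Then
$$\Pr\Big(\Big\|\sum Y_x\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2\kappa(1+t/3)}\Big).$$

If $\Omega$ contains each coordinate independently with probability $p$, this applies to $U_\ell^\top(p^{-1}I_\Omega-I)U_k$ with $\kappa=\mu d/(pn)$.

**Lemma 3 (Change of measure; see [14]).** For probability measures $\rho,\rho_0$ and a $\rho$-integrable function $G$,
$$\mathbb E_\rho G\le \mathrm{KL}(\rho\|\rho_0)+\ln\mathbb E_{\rho_0}e^G.$$

**Lemma 4 ([17]).** For every real $y$, $\ e^{-y-y^2/6}\le1-y+y^2/3$.

**Lemma 5 (Talagrand; see [18, §7.7]).** Let $Y\ge0$ be an integer-valued function of independent variables. Suppose that changing one variable changes $Y$ by at most one, and that $Y\ge b$ can always be certified by $2b$ of the variables. Then $\Pr(Y=0)\Pr(Y\ge b)\le e^{-b/8}$ for all integers $b\ge1$.

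Summing $\min\{1,e^{-b/8}/\Pr(Y=0)\}$ over $b$ gives
$$\Pr(Y=0)\le\exp(1-\mathbb EY/8).\tag{7}$$

## Appendix B: Proof of Theorem 1

We first bound a tail probability from below.

**Lemma 6.** Let $0<\gamma\le1/4$, let $v\in\mathbb R^s$ have $\|v\|_1=1$, and let $\xi$ be a uniform sign vector. Then
$$\Pr(\langle v,\xi\rangle\ge\gamma)\ge\pi(s):=\tfrac1{24}\exp\big(-s(\gamma^2/2+\gamma^4)-6\gamma\sqrt s\big).$$

*Proof.* By symmetry assume $v\ge0$. Let $\mathbb Q$ make the signs independent with mean $\gamma$, and take expectations under $\mathbb Q$.

The variable $Y=\langle v,\xi\rangle-\gamma$ is centered. Each sign has kurtosis $(1+3\gamma^2)/(1-\gamma^2)\le3$, so $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2/3)^{1/2}$. Since $\mathbb EY_+=\mathbb E|Y|/2$, Cauchy–Schwarz gives $\mathbb Q(Y\ge0)\ge1/12$.

The log-likelihood ratio $R=\sum_x\ln(1+\gamma\xi_x)$ has mean at most $s(\gamma^2/2+\gamma^4)$ and variance at most $1.1\gamma^2s$. By Chebyshev's inequality, it exceeds its mean by $6\gamma\sqrt s$ with probability less than $1/24$. Integrating $e^{-R}$ over the remaining part of $\{Y\ge0\}$ proves the claim. ∎

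**Step 1: The subspaces.** Put
$$\tau=\varepsilon/\Lambda,\quad\gamma=\varepsilon+4\tau,\quad Q=\lceil\Lambda\rceil,\quad P=\lfloor Q\mu/(1+\tau)^2\rfloor,\quad n_0=L^{10}.$$
By (5), $P\ge Q$, $P/Q=(1-o(1))\mu$ and $\ln P=o(\Lambda)$.

The coordinates are $[d]\times\mathbb Z_P\times[n_0]$, so $n=dPn_0$. For $q\in\mathbb Z_P$, define the *window* $W_q=\{q,\dots,q+Q-1\}\times[n_0]$. The sets $\{j\}\times W_q$ are the *blocks*. There are $dP$ blocks, and each coordinate lies in $Q$ of them.

Divide the $L$ subspace indices as evenly as possible into $2P$ groups, labelled by a window $q$ and a *type* $\phi\in\{1,2\}$. Put $H=\lceil2/\eta\rceil$. In each group, call $K=\lfloor L/(2P)\rfloor-H$ indices *helpers* and the others *probes*. Then
$$K=\varepsilon^{-2}e^{(1-o(1))\Lambda}.\tag{8}$$

For each $z\in\mathbb Z_P$, draw an independent $n_0\times L$ matrix $\Xi_z$ of uniform signs. We have $\mathbb E\|\Xi_z^\top\Xi_z/n_0-I\|_F^2\le L^2/n_0$. So with probability at least $1-1/L$, all $P$ of these deviations are at most $L^{-3}$. In that case
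$$G_z=\Xi_z(\Xi_z^\top\Xi_z/n_0)^{-1/2}$$
has orthogonal columns of squared norm $n_0$. It differs from $\Xi_z$ by at most $L^{-5/2}\le\tau$ in each entry.

For an index $k$ with window $W_q$, set $g_k(z,x)=G_z(x,k)$ on $W_q$, and $g_k=0$ elsewhere. Define $\xi_k$ from the $\Xi_z$ in the same way. Let
$$U_k=(Qn_0)^{-1/2}\,I_d\otimes g_k.$$
These are orthonormal bases of mutually orthogonal subspaces. Their squared row norms are at most $(1+\tau)^2/(Qn_0)\le\mu d/n$.

**Step 2: The points.** Take $d-1$ columns of a Sylvester–Hadamard matrix of order $D$, where $d-1\le D<2d$. From each row form two unit vectors of $\mathbb R^d$. Their coordinates other than $\phi$ equal $\varepsilon$ times the row, and coordinate $\phi$ equals $\pm\sqrt{1-(d-1)\varepsilon^2}$. Call the resulting set $B_\phi$.

Orthogonality of the columns and $d\varepsilon^2\le1$ give, for every $y\in\mathbb R^d$,
$$\max_{a\in B_\phi}|\langle a,y\rangle|\ge\varepsilon\|y_{-\phi}\|_2+\varepsilon|y_\phi|\ge\varepsilon\|y\|_2,$$
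where $y_{-\phi}$ omits coordinate $\phi$.

A subspace of type $\phi$ receives two copies of $B_\phi$ and one copy of each of $e_1,\dots,e_d$. This is at most $9d$ points. Every $r_i$ is at least $\varepsilon$, so the data have margin $\varepsilon$. Furthermore,
$$\text{for }j\ne\phi,\text{ every coefficient vector }a\text{ other than }e_j\text{ has }|a(j)|\le\varepsilon.\tag{9}$$

**Step 3: Cheap false representations.** Let $s_1=(2-\eta/2)\Lambda/\varepsilon^2$. Fix a group, a nonempty subset $\omega$ of its window with $|\omega|\le s_1$, and $v\in\mathbb R^\omega$ with $\|v\|_1=1$. By Lemma 6, the probability that no helper has $\langle v,\xi_k\rangle\ge\gamma$ is at most $e^{-K\pi(s_1)}$. By (8),
$$K\pi(s_1)=\varepsilon^{-2}e^{(\eta/4-o(1))\Lambda}.$$

Take a union bound over groups, over $\omega$, and over a $\tau$-net of the $\ell_1$ sphere with at most $(3/\tau)^{s_1}$ elements. The logarithm of the number of cases is $O(s_1\ln L)=\varepsilon^{-2}e^{o(\Lambda)}$. So with probability $1-o(1)$, every case has such a helper. Fix an outcome with this property and that of Step 1.

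Passing from the net to the sphere, and from $\xi_k$ to $g_k$, gives
$$\max_{k\text{ helper}}\langle v,g_k\rangle\ge(\varepsilon+2\tau)\|v\|_1\qquad\text{for all }v\in\mathbb R^\omega.$$
Hence the convex hull of the helpers' restrictions to $\omega$ contains $(\varepsilon+2\tau)[-1,1]^\omega$.

Call a block *light* for $\Omega$ if it contains at most $s_1$ elements of $\Omega$. Suppose that $\{j\}\times W_q$ is light and that $\ell$ has window $W_q$. Since $|g_\ell|\le1+\tau$, the helpers of the other group with this window give
$$I_\Omega U_\ell e_j=\sum_kc_k^*\,I_\Omega U_ke_j,\qquad\|c^*\|_1\le\frac{1+\tau}{\varepsilon+2\tau}<\frac1\varepsilon.\tag{10}$$
All vectors in (10) vanish outside the block. If $\Omega$ misses the block, take $c^*=0$.

If $|\Omega|\le m$, the average block contains at most $Qm/(dP)=(2-\eta+o(1))\Lambda/\varepsilon^2$ elements of $\Omega$. By Markov's inequality, at least a fraction $\eta/4$ of the blocks are light.

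**Step 4: Common patterns.** Let $\{j\}\times W_q$ be light, and let $\ell$ have window $W_q$ and type $\phi\ne j$. Suppose that a coefficient vector $c$ for the point $U_\ell e_j$ has a nonzero part $c^{\rm own}$ on subspace $\ell$. Modify it in two ways.

- Replace each term $c_iU_ka_i$ with $k\ne\ell$ by $c_ia_i(j)\,U_ke_j$.
- Replace $c^{\rm own}$ by $tc^*$, where $t=\sum_ic_i^{\rm own}a_i(j)$.

By (9), $|t|\le\varepsilon\|c^{\rm own}\|_1$, so by (10) the $\ell_1$ norm strictly decreases. The residual is unchanged on coordinates with first index $j$, and becomes zero elsewhere. Since $c^*$ has finite objective, it follows that $c$ is not a minimizer.

There are at least $(\eta/4)dP\lfloor L/(2P)\rfloor\ge\eta dL/9$ such points, out of at most $9dL$. This proves (a).

**Step 5: General designs.** In every helper subspace, repeat each $e_j$ so that it occurs $M$ times. For each block $\{j\}\times W_q$, choose $H$ probes $\ell$ with window $W_q$ and type different from $j$. Call the points $U_\ell e_j$ the *targets* of that block.

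Fix a rule that selects one light block for each pattern of size at most $m$. Let $Y$ count the targets whose pattern selects their own block. By Definition 4, we may permute the targets' patterns uniformly at random without changing their law. Given the list of patterns, we then have $\mathbb EY=H$ and $\mathbb EY(Y-1)\le H^2$. Hence $\Pr(Y=0)\le1/H\le\eta/2$.

Next consider a target $U_\ell e_j$ together with the $M$ copies of a helper point $U_ke_j$. At most $2^n$ of these points have a pattern shared with none of the others. By symmetry, the target is one of them with probability at most $2^n/(M+1)$. Choose $M$ so large that the union bound over targets and helpers is at most $\eta/2$.

With probability at least $1-\eta$, some target therefore has a light block, and all the helper points in (10) are available with the target's own pattern. Let $c\ne0$ be supported on the target's subspace, and put $t=\min\{1,\varepsilon\|c\|_1\}$. By (9), whatever the other patterns are, the residual of $c$ is entrywise at least $1-t$ times the zero-filled target in absolute value. The vector $tc^*$ has residual exactly $1-t$ times the zero-filled target, and $\|tc^*\|_1<\|c\|_1$. So $c$ is not a minimizer. This proves (b). ∎

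## Appendix C: Proof of Theorem 2

If $m\ge n$, nothing is missing and [1, Corollary 1] applies. Otherwise put
$$p=\frac mn,\qquad\delta=\frac{\mu d}n,\qquad\kappa=\frac\delta p=\frac{\varepsilon^2}{(2+\eta)\Lambda},\qquad u=3\ln N,\qquad\sigma^2=\Lambda^{-1/2}.$$
Condition (6) gives $\Lambda\to\infty$, $\ln u=o(\Lambda)$ and $\varepsilon u=o(\Lambda)$. Since $\Lambda\le u$, it also gives $\varepsilon\to0$.

**Step 1: Conditioning.** By Lemma 2, with probability at least $1-2N^{-4}$,
$$\|U_\ell^\top(p^{-1}I_\Omega-I)U_k\|\le\sqrt\varepsilon\qquad\text{for all }\ell,k.$$
We use this event in Steps 3–5.

Fix a point $i$ of subspace $\ell$. Set
$$b=U_\ell\hat\lambda_i,\qquad Z_\ell=U_\ell,\qquad Z_k=(I-U_\ell U_\ell^\top)U_k\quad(k\ne\ell).$$
Then $\|b\|_2=1$ and $b_x^2\le\delta$. Each $Z_k$ has norm at most $1$ and rows of norm at most $2\sqrt\delta$. On the event above,
$$\|Z_k^\top(p^{-1}I_\Omega-I)Z_{k'}\|\le4\sqrt\varepsilon\qquad\text{for all }k,k'.\tag{11}$$

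Let $F=\{\sum_kZ_kz_k:\sum_k\|z_k\|_2\le1\}$. Steps 2–4 show that
$$\langle b,h\rangle\le(1-\eta/8)\,\varepsilon\qquad\text{for every }h\in F\text{ with }I_\Omega h=0.\tag{12}$$

**Step 2: Random approximation.** Write $h\in F$ as $\sum_k\theta_kZ_kv_k$, where $\theta$ is a probability vector and $\|v_k\|_2\le1$. Given an integer $s$, draw $k_1,\dots,k_s$ independently from $\theta$, and independent standard normal vectors $g_1,\dots,g_s\in\mathbb R^d$. Put
$$\tilde h=\frac1s\sum_{j=1}^sZ_{k_j}(v_{k_j}+\sigma g_j),\qquad \Delta=\tilde h-h.$$
Below, $\mathbb E$ refers to this randomness.

The vector $\Delta$ is centered. By Hoeffding's lemma, each $\Delta_x$ is subgaussian with variance proxy $8\delta/s$, so
$$\Pr(|\Delta_x|>\tau\sqrt\delta)\le2e^{-s\tau^2/16}.\tag{13}$$
Also $\mathbb E\Delta_x^2\le s^{-1}\big(\sum_k\theta_k(Z_kv_k)_x^2+4\sigma^2\delta\big)$. Together with (11), this gives
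$$\frac1\delta\sum_xb_x^2\,\mathbb E\Delta_x^2\le\frac{1+o(1)}s,\qquad\frac1{p\delta}\sum_{x\in\Omega}b_x^2\,\mathbb E\Delta_x^2\le\frac{1+o(1)}s.\tag{14}$$

The vector $\tilde h$ is determined by the sorted list of indices and the $s$ attached vectors. Let $\rho_0$ choose the sorted list uniformly and the vectors independently from $\mathcal N(0,\sigma^2I)$. There are $\binom{L+s-1}s$ sorted lists. So for every $h\in F$, the relative entropy of the above law with respect to $\rho_0$ is at most
$$K_s=s\Big(1+\ln(1+L/s)+\frac1{2\sigma^2}\Big).$$

Fix functions $\psi_x$ that are bounded below and of at most quadratic growth. For each fixed $\tilde h$, the exponential of
$$G=p\sum_x\big(1-e^{-\psi_x(\tilde h_x)}\big)-\sum_{x\in\Omega}\psi_x(\tilde h_x)$$
has mean at most one over $\Omega$. By Markov's inequality, $\mathbb E_{\rho_0}e^G\le e^u$ with probability at least $1-e^{-u}$. Lemma 3 then gives, simultaneously for all $h\in F$,
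$$\delta\sum_x\mathbb E\big(1-e^{-\psi_x(\tilde h_x)}\big)\le\kappa\sum_{x\in\Omega}\mathbb E\psi_x(\tilde h_x)+\kappa(K_s+u).\tag{15}$$

For each distinct point we use at most $u$ choices of $(s,\psi)$, none depending on $h$ or $\Omega$. The total failure probability is at most $Nue^{-u}+2N^{-4}\le1/N$.

**Step 3: A second moment bound.** Let $h\in F$ vanish on $\Omega$, and put $S=\delta^{-1}\sum_xb_x^2h_x^2$. For each $\tau\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\tau\le1$, apply (15) with
$$s=\lceil32\tau^{-2}\ln(2/\varepsilon)\rceil,\qquad\psi_x(y)=\frac{b_x^2}\delta\,\mathbf 1\{|y|>\tau\sqrt\delta\}.$$
Here $0\le\psi_x\le1$, so $1-e^{-\psi_x}\ge\psi_x/2$.

By (13), the indicator equals one with probability at most $\varepsilon^2/2$ when $x\in\Omega$. It equals one with probability at least $1/2$ when $|h_x|>2\tau\sqrt\delta$. Since $p^{-1}\|I_\Omega b\|_2^2\le2$ by (11), we obtain
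$$\sum_xb_x^2\,\mathbf 1\{|h_x|>2\tau\sqrt\delta\}\le4\big(\varepsilon^2+\kappa K_s+\kappa u\big).$$

Now $|h_x|\le2\sqrt\delta$ and $K_s\le2s\ln L$. Split $S$ according to the ranges $2\tau<|h_x|/\sqrt\delta\le4\tau$. This gives
$$S\le4\varepsilon^2+64\sum_\tau\tau^2(\varepsilon^2+\kappa K_s+\kappa u)=O\big(\varepsilon^2\ln^3(2/\varepsilon)+\varepsilon^2u/\Lambda\big),$$
where we used $\ln L=\Lambda+2\ln(1/\varepsilon)$. Since $\ln(2/\varepsilon)\le u$, it follows that
$$S=o(\varepsilon)\qquad\text{and}\qquad S=O(\varepsilon^2u^3).\tag{16}$$

**Step 4: The constant.** Now take $s=\lceil\varepsilon^{-1}+\varepsilon^{-2}u^{-4}\rceil$. By (16), $sS=o(1)$. Also $u/s\le\varepsilon u=o(\Lambda)$ and $L/s\le L\varepsilon^2u^4$. Therefore
$$K_s+u\le(1+o(1))\,s\Lambda.$$

Put $t=\varepsilon s$ and $y_x=tb_x\tilde h_x/\delta$. Apply (15) with $\psi_x=y_x+y_x^2/6$. Lemma 4 gives $1-e^{-\psi_x}\ge y_x-y_x^2/3$. On $\Omega$ we have $\tilde h_x=\Delta_x$, so $\mathbb Ey_x=0$ there. Using (14),
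$$t\langle b,h\rangle\le\frac{t^2}3\Big(S+\frac{1+o(1)}s\Big)+\frac{t^2}6\cdot\frac{1+o(1)}s+(1+o(1))\kappa s\Lambda.$$
Dividing by $t$ gives
$$\langle b,h\rangle\le(1+o(1))\,\varepsilon\Big(\frac12+\frac1{2+\eta}\Big).$$
The last factor is at most $1-\eta/6$, which proves (12).

**Step 5: No false connections.** Let $c$ be feasible for point $i$. Let $c^{\rm own}$ be its part on subspace $\ell$, and suppose that its remaining part has $\ell_1$ norm $\nu>0$. Put $z_\ell=a_i-A_{-i}c^{\rm own}$. For $k\ne\ell$, let $z_k=\sum_jc_ja_j$, summed over the points of subspace $k$. Then $\sum_{k\ne\ell}\|z_k\|_2\le\nu$, and
$$h=U_\ell z_\ell-\sum_{k\ne\ell}U_kz_k=U_\ell w-\sum_{k\ne\ell}Z_kz_k,\qquad w=z_\ell-\sum_{k\ne\ell}U_\ell^\top U_kz_k,$$
vanishes on $\Omega$.

Apply $p^{-1}U_\ell^\top I_\Omega$ to $h$. Since $U_\ell^\top Z_k=0$ for $k\ne\ell$, (11) gives $\|w\|_2=o(1)\nu$. Hence $h\in(1+o(1))\nu F$, and (12) yields
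$$\langle\hat\lambda_i,w\rangle=\langle b,h\rangle<\varepsilon\nu.$$
By the margin condition (2), $\langle\hat\lambda_i,z_\ell\rangle<r_i\nu$. Multiplying by $\|\lambda_i\|_2\le1/r_i$ and using the constraint in (1), we find
$$\langle\lambda_i,a_i\rangle<\|c^{\rm own}\|_1+\nu=\|c\|_1.$$

By Lemma 1, the left side is the cost of a feasible representation inside subspace $\ell$. So $c$ is not a minimizer. Finally, $I_\Omega U_\ell a_i\ne0$ by (11), so every minimizer is nonzero. ∎

## Appendix D: Proof of Theorem 3

We keep the notation of Appendix B. Put $\Lambda'=\ln(L^2\varepsilon^2)$ and $s_2=(2-\eta/2)\Lambda'/\varepsilon^2$.

**Step 1: A correlated pair on every small set.** Fix a group and a nonempty subset $\omega$ of its window with $|\omega|\le s_2$. Join two helpers $k,k'$ by an edge if
$$\sum_{x\in\omega}\xi_k(x)\xi_{k'}(x)\ge\gamma|\omega|.$$
The edges are pairwise independent. By Lemma 6, their common probability is at least $\pi(s_2)$. Let $Y$ be the size of a largest matching.

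To bound $\mathbb EY$, thin the edges independently so that each is present with probability $p'=\min\{\pi(s_2),1/(4K)\}$. An edge is then present and isolated with probability at least $p'-2Kp'^2\ge p'/2$. Isolated edges form a matching, so
$$\mathbb EY\ge K^2p'/8\ge\varepsilon^{-2}e^{(\eta/4-o(1))\Lambda}.$$
Here we used (8) and $K^2\pi(s_2)=\varepsilon^{-2}e^{(\eta/4-o(1))\Lambda'}$.

As a function of the $K$ sign vectors, $Y$ satisfies the hypotheses of Lemma 5, so (7) applies. The logarithm of the number of groups and sets $\omega$ is $O(s_2\ln L)=\varepsilon^{-2}e^{o(\Lambda)}$. Thus, with probability $1-o(1)$, all these graphs have an edge. Choose the outcome in Appendix B to have this property as well. For each edge,
$$\frac{\sum_{x\in\omega}g_k(x)g_{k'}(x)}{\sum_{x\in\omega}g_k(x)^2}\ge\frac{\gamma-3\tau}{(1+\tau)^2}\ge\varepsilon.\tag{17}$$

**Step 2: Failure of the condition.** Let $\Omega$ be as in (a). By averaging, some block $\{j\}\times W_q$ contains at most $s_2$ of its elements. If it contains none, the bases with window $W_q$ lose rank and the condition fails.

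Otherwise take an edge $k,k'$ in a group with window $W_q$ and type different from $j$. Consider the point $X_i=U_ke_j$. By (9), its inradius is exactly $\varepsilon$, and $e_j/\varepsilon$ is feasible in (1). Every feasible vector has norm at most $1/\varepsilon$, so $e_j/\varepsilon$ is the unique maximizer.

The columns of $V_k$ have disjoint supports. Hence $e_j^\top V_k^\dagger V_{k'}e_j$ equals the ratio in (17), and (3) fails. This proves (a).

**Step 3: The converse.** Sample coordinates independently, with expected number $(2+\eta/2)\mu d\ln(dL^2)/\varepsilon^2$. Put $t=\varepsilon/(1+2\varepsilon)$. By Lemma 2, all matrices $U_\ell^\top(p^{-1}I_\Omega-I)U_k$ have norm at most $t$, except with probability at most $2(dL^2)^{-\eta/4+o(1)}$. On this event every $V_\ell$ has full rank. Orthogonality of the subspaces gives, for $k\ne\ell$,
$$\|V_\ell^\dagger V_k\|\le\frac t{1-t}<\varepsilon\le r_i.$$
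By Chebyshev's inequality, the size bound in (b) also holds with probability $1-o(1)$. ∎
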